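\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ctw}{\mathrm{ctw}}
\newcommand{\mctw}{\mathrm{ctw}^{+}}
\newcommand{\Prov}{\mathrm{Prov}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Zero}{\mathsf{Zero}}
\newcommand{\One}{\mathsf{One}}
\newcommand{\Sum}{\mathsf{Sum}}
\newcommand{\Imp}{\mathsf{Imp}}
\newcommand{\rin}{\mathit{in}}
\newcommand{\rout}{\mathit{out}}
\newcommand{\qx}{q_{\mathrm{xor}}}
\newcommand{\qh}{q_{\mathrm{horn}}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{How Treelike Is Provenance?\\
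Exponential Costs of Monotonicity and Acyclicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On instances of treewidth~$k$, a fixed monadic second-order (MSO) query has
provenance circuits whose treewidth is bounded by a function of~$k$, and these
circuits can be made monotone when the query is. This article asks how small
that function can be, and finds two independent reasons why it may have to be
exponential. The first is \emph{monotonicity}: for a fixed monotone MSO query,
treewidth $O(k^2)$ is achievable with negation, but monotone circuits need
treewidth $2^{\Omega(k)}$. Among monotone functions of $n$ variables, the gap
reaches $O(\log^2 n)$ versus $\Omega(n)$. The second is \emph{acyclicity}: a
fixed monadic Datalog query has cyclic provenance circuits of treewidth $k+3$,
but acyclic ones need treewidth $2^{\Omega(k)}$, even with negation. The lower
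bounds hold for circuits of any size and shape. We apply them to classify all
queries that express unsatisfiability over a finite Boolean constraint language:
the optimal treewidth is polynomial in~$k$ without negation, or polynomial only
with negation, or exponential in both cases.
\end{abstract}

\section{Introduction}\label{sec:intro}

Courcelle's theorem~\cite{Cou90} evaluates monadic second-order (MSO) queries in
linear time on instances of bounded treewidth. Amarilli, Bourhis and
Senellart~\cite{ABS15} extended it to \emph{provenance}, the Boolean function
that tells which subinstances satisfy the query. They build a circuit for this
function that is treelike in its turn: its treewidth is bounded in terms of the
query and of the treewidth~$k$ of the instance. Query probabilities can then be
obtained by message passing~\cite{LS88}, at a cost exponential in the treewidth
of the circuit. For monotone queries they also obtain treelike circuits without
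negation, as semiring provenance requires.

However, these circuits can be much wider than the instance. They use one gate
per automaton state at each node, so their width bound is exponential in~$k$
even for simple queries. Is this a defect of the construction? And does
forbidding negation make it worse? The known lower bounds on circuit treewidth
come from communication complexity and knowledge
compilation~\cite{JS12,BS17,ACMS20}. They apply equally to monotone and general
circuits, and say little about a function that is easy to compile together with
its negation. To our knowledge, the treewidths of monotone and general circuits
have not been compared before.

Our first contribution (Section~\ref{sec:mono}) is to show that monotonicity
costs one exponential in the worst case. The query that detects inconsistent
linear systems over~$\FF_2$ has provenance circuits of treewidth $O(k^2)$, but
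its monotone circuits need treewidth $\Omega(2^{k/2})$. We also show the
existence of monotone functions of $n$ variables with an almost maximal gap:
$O(\log n)$ versus $\Omega(n^{1-\varepsilon})$ for any fixed $\varepsilon>0$,
and $O(\log^2 n)$ versus $\Omega(n)$. The proofs turn a separator of a monotone
circuit into a decision list of rectangles, whose length is linear in the size
of the separator.

Our second contribution (Section~\ref{sec:acyclic}) is a lower bound that
survives negation. It exploits the fact that a circuit evaluates its gates in an
order that does not depend on the valuation. We first obtain functions of $n$
variables that need circuit treewidth $n^{\Omega(1)}$, although both they and
their negations are provenances of unambiguous tree automata of polynomial size.
We then move to treelike instances, and show that a three-rule monadic Datalog
query needs treewidth $2^{\Omega(k)}$. It follows that cycles cannot be removed
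from the cyclic provenance circuits of~\cite{ABMS17} without an exponential loss
in treewidth.

Last, we show in Section~\ref{sec:csp} that these two obstructions are the only
ones for a natural class of monotone MSO queries, those that express
unsatisfiability over a finite Boolean constraint language. A query of this
class simulates one of our two hard queries, or else it has monotone provenance
circuits of treewidth polynomial in~$k$. The main text gives the idea of each
proof, and the appendix gives the proofs in full.

\section{Preliminaries}\label{sec:prelim}

An \emph{instance} $I$ is a finite set of relational facts. A \emph{tree
decomposition} of~$I$ is a tree whose nodes carry \emph{bags} of elements, such
that the arguments of each fact lie in a common bag, and the bags containing any
given element form a connected subtree. Its \emph{width} is the largest bag size
minus one, and the \emph{treewidth} of~$I$ is the least possible width.

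We identify a \emph{valuation} of Boolean variables with its set of true
variables. A \emph{circuit} is a directed acyclic graph with one input gate per
variable, constant gates, NOT-gates, binary AND- and OR-gates, and a
distinguished output gate. It is \emph{monotone} if it has no NOT-gate. As
in~\cite{ABS15}, a tree decomposition of a circuit must place each gate in a
common bag with its inputs. Allowing unbounded fan-in and decomposing the
underlying graph, as in~\cite{BS17,ACMS20}, changes the following measures only
by a constant factor (Appendix~\ref{app:prelim}).

\begin{definition}
The \emph{circuit treewidth} $\ctw(f)$ of a Boolean function~$f$ is the least
treewidth of a circuit computing~$f$~\cite{JS12}. If $f$ is monotone, its
\emph{monotone circuit treewidth} $\mctw(f)$ is the least treewidth of a
monotone circuit computing~$f$.
\end{definition}

\begin{definition}
The \emph{provenance} $\Prov(q,I)$ of a Boolean query~$q$ on~$I$ has the facts
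of~$I$ as variables, and accepts the subinstances that satisfy~$q$. We write
$w(q,k)$ for the maximum of $\ctw(\Prov(q,I))$ over the instances of treewidth
at most~$k$. For monotone~$q$, we define $w^+(q,k)$ likewise from~$\mctw$.
\end{definition}

For MSO queries these maxima are finite, by~\cite[Sections 4 and~5]{ABS15}.
Fixing variables to constants increases neither $\ctw$ nor~$\mctw$. In our hard
instances we therefore designate some facts as \emph{switches}, and study the
\emph{switch function}, obtained from the provenance by fixing all other facts
to~$1$.

Our lower bounds cut a circuit into parts. Call a tree decomposition of a
circuit \emph{normal} if it is rooted, each node has at most two children, the
root bag contains the output, and each gate has its own leaf, called its
\emph{home}, whose bag contains the gate and its inputs. Any decomposition can
be made normal by duplicating bags.

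\begin{definition}
Deleting $N-1$ edges of a normal decomposition leaves $N$ \emph{regions}. A gate
is \emph{owned} by the region containing its home. The \emph{interface} consists
of the output gate and of the gates that occur in both bags of some deleted
edge, listed in a topological order of the circuit.
\end{definition}

\begin{lemma}\label{lem:interface}
If the decomposition has width~$w$, the interface has at most $(N-1)(w+1)+1$
gates. If $g$ is an input of~$g'$ and is not in the interface, then $g$ and $g'$
have the same owner. Moreover, given any $n\geq2$ input gates, we can delete one
edge so that each of the two regions owns at least $n/3$ of them.
\end{lemma}

\section{The Cost of Monotonicity}\label{sec:mono}

We start with an upper bound. It follows from the monotonization of automata
in~\cite{ABS15}, applied to the automaton that guesses the values of the gates
in each bag.

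\begin{proposition}\label{prp:monotonize}
Every monotone function $f$ satisfies $\mctw(f)=O(2^{\ctw(f)})$.
\end{proposition}

To show that an exponential is needed, we use the game of Karchmer and
Wigderson~\cite{KW90}: given an accepted valuation~$u$ and a rejected
valuation~$v$, find a variable in $u\setminus v$. We only ask for a side of a
cut on which such a variable can be found.

\begin{lemma}\label{lem:list}
Cut a normal decomposition of width~$w$ of a monotone circuit for~$f$ into
regions $1$ and~$2$. There is a list of at most $w+2$ triples $(U_r,V_r,c_r)$,
with $U_r\subseteq f^{-1}(1)$, $V_r\subseteq f^{-1}(0)$ and $c_r\in\{1,2\}$,
with the following property. Every $(u,v)\in f^{-1}(1)\times f^{-1}(0)$ lies in
some $U_r\times V_r$, and for the least such~$r$, region~$c_r$ owns a variable
of $u\setminus v$.
\end{lemma}

The proof takes one triple per interface gate. Consider the first interface gate
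that is true on~$u$ and false on~$v$. This difference cannot have come through
the interface, so it originates in the region that owns the gate.

\paragraph{A fixed query.}
We read the elements of an instance as Boolean unknowns, and the facts
$\Zero(x)$, $\One(x)$ and $\Sum(x,y,z)$ as the equations $x=0$, $x=1$ and
$x+y+z=0$ over~$\FF_2$. The query $\qx$ states that the equations have no
solution. It is monotone, and it is in MSO because an assignment is a set of
elements.

\begin{theorem}\label{thm:xor}
We have $w(\qx,k)=O(k^2)$, whereas $w^+(\qx,k)\geq 2^{k/2}/9-2$ for all
$k\geq3$.
\end{theorem}

The upper bound is by Gaussian elimination. For the lower bound, we build an
instance with one switch for each linear equation in $k-2$ unknowns. We apply
Lemma~\ref{lem:list}, taking for~$u$ an inconsistent triple of equations and
for~$v$ the set of equations satisfied by a point. A short list gives a constant
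answer on a large rectangle, and a second moment computation rules this out for
every balanced cut.

\paragraph{The largest gap.}
Evaluating a disjunctive normal form (DNF) term by term shows that
$\mctw(f)\leq n+O(1)$ for every monotone function of $n$ variables. This trivial
bound can be nearly optimal for functions of very small circuit treewidth.

\begin{theorem}\label{thm:gap}
Fix $0<\varepsilon<1$. For all large $n$, there are monotone functions $f$
and~$f'$ of $3n$ variables such that
\[
\ctw(f)=O(\log n),\quad \mctw(f)=\Omega(n^{1-\varepsilon}),\qquad
\ctw(f')=O(\log^2 n),\quad \mctw(f')=\Omega(n).
\]
Moreover, $f$ has a monotone DNF whose terms have size $O(1/\varepsilon)$.
\end{theorem}

The functions test whether the closure of one set meets a shifted copy of
another. The closure operator comes from a random matrix. It has few closed
sets, so a circuit with negation can store a closed set in binary. A monotone
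circuit, by contrast, yields a decision list for a large part of the matrix, and
this list must be long by counting. In particular, the bound of
Proposition~\ref{prp:monotonize} cannot be improved to $2^{o(\ctw(f))}$.

\section{The Cost of Acyclicity}\label{sec:acyclic}

We now allow negation. The hard problem of this section passes a short value
through the leaves of a tree, in an order that is part of the input. Fix
$h\geq1$, and set
\[
N=2^h,\qquad m=2h+1,\qquad \Sigma=\{0,1\}^m,\qquad s=|\Sigma|=2\cdot4^h,\qquad
M=2Ns^2 .
\]
Let $B_h$ be the complete binary tree with $N$ leaves.

\begin{definition}
An \emph{orientation} of $B_h$ chooses a first and a second child at each
internal node, and thereby orders the leaves. Given an orientation and a
\emph{table} $\varphi_v:\Sigma\to\Sigma$ for each leaf~$v$, we set
$\varphi_v=\varphi_{v''}\circ\varphi_{v'}$ for each internal node~$v$ with first
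child~$v'$ and second child~$v''$. The \emph{answer} is the first bit of
$\varphi_{\mathrm{root}}(0^m)$.
\end{definition}

The decomposition of a circuit need not resemble~$B_h$, and it may scatter the
variables that describe one table. We will therefore choose where to store the
tables after seeing the circuit.

\begin{definition}\label{def:implements}
A Boolean function $f$ \emph{implements traversal at height~$h$} if it has
pairwise disjoint sets $D_v$ of $M$ variables, one for each leaf $v$ of~$B_h$,
with the following property. For every orientation and all injections
$\iota_v:\Sigma^2\to D_v$, we can fix the variables outside the images of
the~$\iota_v$ so that, for all tables, $f$ returns the answer when each
$\iota_v(a,b)$ is set to the truth value of $\varphi_v(a)=b$.
\end{definition}

\begin{proposition}\label{prp:traversal}
If $f$ implements traversal at height~$h$, then $\ctw(f)\geq(3/2)^h-1$.
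\end{proposition}

The proof cuts a circuit of treewidth~$w$ into $N$ regions, one per leaf~$v$,
each owning enough of~$D_v$ to store a table. The interface is then a
conversation of at most $N(w+1)$ bits among the leaves, with a fixed order of
speakers. A pointer chasing argument shows that, in a short conversation, the
leaves must get to speak in the order in which they are visited. But a word that
contains the leaf orders of all orientations has length at least~$3^h$.

\paragraph{Tree automata.}
Following~\cite{ABS15}, consider a bottom-up nondeterministic tree automaton~$A$
that reads at each node a label and a Boolean annotation. Its provenance
$\Prov(A,T)$ on a labeled tree~$T$ has the nodes of~$T$ as variables, and tells
which annotations $A$ accepts. We call $A$ \emph{unambiguous} if it has at most
one accepting run on each input. For a deterministic automaton, writing states
in binary gives circuits of treewidth logarithmic in the number of states. This
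fails for unambiguous automata, even if the complement is unambiguous too.

\begin{theorem}\label{thm:automata}
For every $h\geq1$, there are a tree $T$ with $2^{O(h)}$ nodes and unambiguous
automata $A$ and~$A'$ with $O(16^h)$ states and labels, such that $\Prov(A',T)$
is the negation of $\Prov(A,T)$ and $\ctw(\Prov(A,T))\geq(3/2)^h-1$.
\end{theorem}

The automata guess the values that enter and leave each subtree. Provenances of
unambiguous automata have structured d-DNNFs of polynomial size
(see~\cite{Circus}). Hence a function of $n$ variables can have circuit
treewidth $n^{\Omega(1)}$ even when both it and its negation have
polynomial-size structured d-DNNFs over a common v-tree. The probability of such
a function is easy to compute, but no circuit for it is narrow enough for
message passing to be efficient.

\paragraph{Treelike instances.}
The same problem can be encoded in a fixed query. Let $\qh$ be the guarded
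monadic Datalog program
\[
S(x)\leftarrow\One(x),\qquad
S(z)\leftarrow\Imp(x,y,z),S(x),S(y),\qquad
\mathrm{Goal}\leftarrow\Zero(x),S(x).
\]
If we read $\Imp(x,y,z)$ as the Horn clause $x\wedge y\to z$, then $\qh$ states
that the instance is unsatisfiable.

\begin{theorem}\label{thm:horn}
For all $h\geq1$ we have $w(\qh,24h+13)\geq(3/2)^h-1$. Thus
$w(\qh,k)=2^{\Omega(k)}$.
\end{theorem}

No single cut of the instance explains this bound. Two parties separated by a
bag can evaluate $\qh$ with $O(k^2)$ bits, by repeatedly exchanging the set of
bag elements derived so far. The difficulty is to schedule these exchanges for
all bags at once.

The difficulty disappears with the monotone \emph{cycluits} of~\cite{ABMS17}.
These are monotone circuits of unbounded fan-in that may have cycles, and are
evaluated as least fixpoints. Grounding the program gives a cycluit for
$\Prov(\qh,I)$ whose graph has treewidth at most $k+3$. We deduce:

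\begin{corollary}\label{cor:cycluit}
There are monotone cycluits of treewidth at most~$k$ for which every equivalent
circuit has treewidth $2^{\Omega(k)}$, even if it uses negation.
\end{corollary}

\section{Application to Boolean Constraint Queries}\label{sec:csp}

A \emph{Boolean constraint language} $\Delta$ is a finite set of nonempty
relations on $\{0,1\}$. We also use $\Delta$ as a signature, and let $q_\Delta$
be the monotone MSO query stating that no assignment of Boolean values to the
elements satisfies all facts. Both $\qx$ and $\qh$ have this form.

A \emph{polymorphism} of~$\Delta$ is an operation on $\{0,1\}$ that preserves
each relation of~$\Delta$ when applied coordinatewise. A \emph{near-unanimity}
operation has arity at least three, and returns~$x$ whenever all but at most one
of its arguments equal~$x$.

\begin{theorem}\label{thm:trichotomy}
Let $\Delta$ be a fixed Boolean constraint language.
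\begin{enumerate}
\item[(a)] If $\Delta$ has a constant or a near-unanimity polymorphism, then
$w(q_\Delta,k)$ and $w^+(q_\Delta,k)$ are both $k^{O(1)}$.
\item[(b)] Otherwise, if $x\oplus y\oplus z$ is a polymorphism of~$\Delta$, then
$w(q_\Delta,k)=O(k^2)$ and $w^+(q_\Delta,k)=2^{\Theta(k)}$.
\item[(c)] In all other cases, $w(q_\Delta,k)$ and $w^+(q_\Delta,k)$ are both
$2^{\Theta(k)}$.
\end{enumerate}
\end{theorem}

For example, 2-SAT falls under~(a), linear equations under~(b), and both Horn
3-SAT and 3-SAT under~(c). For the upper bounds, the circuit maintains the set
of assignments of a bag that extend to the subtree below. A near-unanimity
polymorphism gives this set a short description that respects inclusion, and a
system of equations gives it a short description that does not. For the lower
bounds, Post's lattice~\cite{Post41} lets us simulate $\qx$ or~$\qh$. The
simulation must replace each switch by a \emph{single} fact, because identifying
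input gates can increase treewidth.

\section{Related Work}\label{sec:related}

\paragraph*{Circuit treewidth.}
The measure $\ctw$ is due to Jha and Suciu~\cite{JS12}. Bova and
Szeider~\cite{BS17} showed that it is bounded exactly when the width of
sentential decision diagrams is. Circuits of treewidth~$w$ compile to structured
d-DNNFs of width $2^{O(w)}$~\cite{ACMS20}; see also~\cite{TDD26}. So a lower
bound for compiling a function, or its negation, is a lower bound on~$\ctw$.
This applies to the bounds of~\cite{ACMS20} on DNFs and to the results on
negating d-DNNFs~\cite{VS24,Neg26}. It cannot give Theorem~\ref{thm:automata},
where both compilations are small. Cycluits are converted to circuits
in~\cite{ABMS17} at an exponential cost in treewidth, and
Corollary~\ref{cor:cycluit} shows that such a cost is unavoidable.

\paragraph*{Monotone complexity.}
Inconsistency of linear systems needs large monotone circuits~\cite{GKRS19}, and
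Cavalar and Oliveira~\cite{CO23} classify Boolean constraint languages by
monotone size and depth. Size bounds do not separate $\ctw$ from~$\mctw$: a
monotone function of $n$ variables already has monotone circuits of size
$n2^{O(\ctw(f))}$, obtained by setting the negative literals of a d-DNNF to~$1$.
The proof of Lemma~\ref{lem:list} uses the walk of~\cite{KW90}. Decision lists
of rectangles, and the fact that short ones yield large rectangles, come
from~\cite{IW10,PSS14}. What we add is their connection to separators of
monotone circuits. A different classification of constraint languages is given
in~\cite{BMW24}, where the compiled function describes the solutions of an
instance rather than its unsatisfiable subinstances.

\paragraph*{Fixed schedules.}
Sipser's lower bound for sweeping automata~\cite{Sip80} shows that prescribing
the movements of a machine can cost an exponential. Words that contain all
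paths of a graph as subsequences have been studied for data flow
analysis~\cite{MT76} and for shortest paths~\cite{Epp23}. The proof of
Proposition~\ref{prp:traversal} combines an elementary bound of this kind with a
pointer chasing adversary in the style of Nisan and Wigderson~\cite{NW93}. The
new step is to apply these ideas to an arbitrary tree decomposition of an
arbitrary circuit.

\section{Conclusion}\label{sec:conclusion}

The exponential loss in treewidth between an instance and its provenance
circuits is inherent, even for queries that can be evaluated in polynomial time
on all instances. Monotonicity alone causes it for linear equations, and
acyclicity alone causes it for Horn clauses. We have not determined the optimal
bases of the exponentials. We also leave open the extension of
Theorem~\ref{thm:trichotomy} to constraint languages over larger domains.

\appendix

\section{Proofs for Section~\ref{sec:prelim} (Preliminaries)}\label{app:prelim}

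\paragraph{Unbounded fan-in.}
Take a circuit of unbounded fan-in and a decomposition of width~$w$ of its
underlying graph. Duplicate bags so that the decomposition is rooted and binary,
and each wire is assigned to its own node, whose bag contains both ends. For
each AND- or OR-gate $g$ and each node~$t$ containing~$g$, create a gate $g_t$
of the same type. Its inputs are the $g_{t'}$ for the children $t'$ of~$t$ that
contain~$g$, and the source of the wire assigned to~$t$ if this wire enters~$g$.
Let $g$ copy the topmost~$g_t$. All fan-ins are now at most three, and we make
them two by splitting gates or padding with constants. Adding to each bag the
gates created for that node and for its children gives width $O(w)$ in our
sense. No negation has been introduced.

\begin{proof}[Proof of Lemma~\ref{lem:interface}]
Each deleted edge contributes at most $w+1$ gates. If $g$ is an input of~$g'$,
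it occurs in the homes of both $g$ and~$g'$, hence in all bags between them. If
the owners differ, this path has a deleted edge, so $g$ is in the interface.

For the last claim, start at the root and repeatedly move to a child whose
subtree contains the most homes of the $n$ given gates. Stop as soon as this
number is at most $2n/3$, which happens at a leaf at the latest. The number is
then more than $n/3$, and we delete the edge just followed.
\end{proof}

All our upper bounds use the following form of dynamic programming.

\begin{lemma}\label{lem:summary}
Let $T$ be a rooted tree with at most two children per node, and attach the
variables of~$f$ to distinct nodes. Suppose that each node~$t$ has a
\emph{summary} $s_t(\nu)\in\{0,1\}^b$ for each valuation~$\nu$. Let $d_t(\nu)$
consist of the summaries of the children of~$t$ and of the value of the variable
at~$t$, if any. Assume that, for all $t$, $\nu$ and~$\nu'$,
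\[
d_t(\nu)=d_t(\nu')\Rightarrow s_t(\nu)=s_t(\nu'),\qquad
s_{\mathrm{root}}(\nu)=s_{\mathrm{root}}(\nu')\Rightarrow f(\nu)=f(\nu').
\]
Then $\ctw(f)\leq3b+O(1)$. If both implications hold with the coordinatewise
order $\leq$ in place of equality, then $\mctw(f)\leq3b+O(1)$.
\end{lemma}

\begin{proof}
Each bit of $s_t$ is given by a DNF over the at most $2b+1$ bits of~$d_t$. In
the second case this DNF can be taken monotone: for each~$\nu$ that sets the bit
to~$1$, take the conjunction of the bits that are~$1$ in $d_t(\nu)$. Give
node~$t$ a bag with the gates for $d_t$ and~$s_t$. Evaluate each DNF literal by
literal, keeping only the current conjunction and the current disjunction. These
gates are covered by a path of bags attached to~$t$, each of which adds $O(1)$
gates to the bag of~$t$. Compute $f$ from $s_{\mathrm{root}}$ in the same way.
\end{proof}

\section{Proofs for Section~\ref{sec:mono} (The Cost of Monotonicity)}

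\begin{proof}[Proof of Proposition~\ref{prp:monotonize}]
Take a circuit for~$f$ with a normal decomposition of width $w=\ctw(f)$, and
attach each variable to its home. Call an assignment of the bag of~$t$
\emph{feasible} for~$\nu$ if it extends to all gates occurring in the subtree
of~$t$, so that every gate whose home is in this subtree satisfies the following
condition: an input gate~$x$ has value at most~$\nu(x)$, and any other gate has
the value prescribed by its inputs. Let $s_t(\nu)$ be the characteristic vector
of the feasible assignments, padded to $2^{w+1}$ bits.

At a leaf, this vector is monotone in the attached variable. At an internal
node, by connectedness of occurrences, an assignment is feasible iff, for each
child, it agrees on their common gates with some feasible assignment of that
child. This condition is monotone in the summaries of the children. At the root,
some feasible assignment sets the output to~$1$ iff $f(\nu')=1$ for some
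$\nu'\subseteq\nu$, that is, iff $f(\nu)=1$. We conclude by
Lemma~\ref{lem:summary}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Let $g_1,\dots,g_\ell$ be the interface, so that $\ell\leq w+2$. Let $U_r$ be
the accepted valuations on which $g_r$ is true, let $V_r$ be the rejected
valuations on which $g_r$ is false, and let $c_r$ be the owner of~$g_r$.

Given $(u,v)$, call a gate \emph{separating} if it is true on~$u$ and false
on~$v$. The output is separating, so there is a least~$r$ such that $g_r$ is
separating, i.e., such that $(u,v)\in U_r\times V_r$. A separating AND- or
OR-gate has a separating input, and constants are not separating. We can thus
walk backwards from~$g_r$ through separating gates to an input gate, which is a
variable of $u\setminus v$. The gates met after~$g_r$ precede it in the
topological order, so by minimality of~$r$ they are not in the interface. By
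Lemma~\ref{lem:interface}, the owner never changes along the walk.
\end{proof}

The next fact is known~\cite{IW10,PSS14}, and we include its short proof.

\begin{lemma}\label{lem:rectangle}
Suppose that $U_1\times V_1,\dots,U_\ell\times V_\ell$ cover a nonempty finite
product $\mathcal U\times\mathcal V$. There are an index~$r$ and sets
$U\subseteq U_r$ and $V\subseteq V_r$, with $|U|\geq|\mathcal U|/\ell$ and
$|V|\geq|\mathcal V|/\ell$, such that $U\times V$ meets no earlier rectangle.
\end{lemma}

\begin{proof}
Go through the rectangles in order, deleting elements along the way. If the
surviving parts of $U_r$ and~$V_r$ both have the required size, return them.
Otherwise, delete one of the two that is too small, so that no surviving pair
lies in $U_r\times V_r$. If we never return, then elements survive in both
$\mathcal U$ and~$\mathcal V$, and they form an uncovered pair.
\end{proof}

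\begin{proof}[Proof of Theorem~\ref{thm:xor}]
The upper bound is a case of Lemma~\ref{lem:upper} below.

\emph{The instance.} Let $m=k-2$. We view $e=(a,b)\in\FF_2^m\times\FF_2$ as the
equation $a\cdot z=b$. Take elements $z_0,\dots,z_m$ with the fact $\Zero(z_0)$.
For each~$e$, take elements $y_{e,0},\dots,y_{e,m}$ with the fact
$\Zero(y_{e,0})$. For $1\leq i\leq m$, add $\Sum(y_{e,i-1},z_i,y_{e,i})$ if
$a_i=1$, and $\Sum(y_{e,i-1},z_0,y_{e,i})$ otherwise. These facts force
$y_{e,m}=a\cdot z$ and leave $z=(z_1,\dots,z_m)$ free. The switch for~$e$ is the
further fact $\Zero(y_{e,m})$ if $b=0$, and $\One(y_{e,m})$ if $b=1$.

The bags $\{z_0,\dots,z_m,y_{e,i-1},y_{e,i}\}$ form a path decomposition of
width~$k$. The switch function~$f$ accepts exactly the inconsistent sets of
equations.

\emph{The list.} Take a monotone circuit of treewidth~$w$ for~$f$. By
Lemma~\ref{lem:interface}, cut it so that each region owns at least a third of
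the equations. Lemma~\ref{lem:list} gives a list of length $\ell\leq w+2$.

A \emph{triple} is a tuple $(e_1,e_2,e_3)$ of equations with sum $(0,1)$. Its
set of equations is accepted by~$f$. In a uniformly random triple, any two
coordinates are independent and uniform. Let $\mathcal U$ be the set of triples
in which both regions own an equation. Considering $e_1$ and~$e_2$ alone, we see
that $\mathcal U$ contains a fraction at least
$2\cdot\frac13\cdot\frac23=\frac49$ of all triples. Let $\mathcal V=\FF_2^m$,
where a point~$z$ stands for the set of equations that it satisfies. This set is
rejected by~$f$.

Apply Lemma~\ref{lem:rectangle} to the rectangles that the list induces on
$\mathcal U\times\mathcal V$. We obtain a set~$U$ containing a fraction at least
$4/(9\ell)$ of all triples, a set~$V$ of at least $2^m/\ell$ points, and a
region~$c$, such that every $z\in V$ violates an equation owned by~$c$ in every
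triple of~$U$. Region~$c$ owns at most two coordinates of such a triple. Hence
each triple of~$U$ has two coordinates with no common solution in~$V$.

\emph{Counting.} Let $e$ and $e'$ be independent uniform equations. For distinct
points $z$ and~$z'$ and uniform $(a,b)$, the pair $(a\cdot z+b,\ a\cdot z'+b)$
is uniform in~$\FF_2^2$. So the events ``$z$ satisfies $e$ and~$e'$'', for
$z\in V$, have probability $1/4$ and are pairwise independent. The number of
those that occur has mean $|V|/4$ and variance $3|V|/16$. By Chebyshev's
inequality, it is zero with probability at most $3/|V|$. A union bound over the
three pairs of coordinates gives
\[
\frac{4}{9\ell}\leq\frac{9}{|V|}\leq\frac{9\ell}{2^m}.
\]
Therefore $w+2\geq\ell\geq\frac29\,2^{m/2}=2^{k/2}/9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We use one construction, with $p=n^{-\varepsilon}$ for~$f$ and $p=1/2$ for~$f'$.
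In both cases $p\leq1/2$ for large~$n$, and $pn\to\infty$. Let
$d=\lceil3\log n/\log(1/p)\rceil$, which is $O(1/\varepsilon)$ in the first case
and $O(\log n)$ in the second.

\emph{The matrix.} Draw a Boolean matrix indexed by $\ZZ_n\times\ZZ_n$, whose
entries are independently~$1$ with probability~$p$. We say that a list of
rectangles, each labeled with a bit, \emph{computes} a submatrix if each entry
is covered and equals the label of the first rectangle that covers it. With
probability tending to~$1$, the following both hold.
\begin{enumerate}
\item[(i)] There is no all-one $d\times d$ submatrix.
\item[(ii)] For every set $P$ of at least $n/6$ rows, no list of length at most
$\ell_0=\lfloor pn/20\rfloor$ computes the submatrix $P\times\ZZ_n$.
\end{enumerate}
Indeed, (i) fails with probability at most $n^{2d}p^{d^2}\leq n^{-d}$. For~(ii),
pad the lists to length~$\ell_0$. There are at most $2^{n+(2n+1)\ell_0}$ choices
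of~$P$ and of a list. Each choice computes the submatrix with probability at
most $(1-p)^{n^2/6}\leq2^{-pn^2/6}$. The product is at most
$2^{2n-pn^2/15}$, which tends to~$0$. Fix a matrix satisfying (i) and~(ii), and
let $L_j$ be the set of rows with a~$1$ in column~$j$.

\emph{The function.} For $X\subseteq\ZZ_n$, let $\cl(X)$ be the intersection of
the sets $L_j$ that contain~$X$, or $\ZZ_n$ if there is none. This operator is
monotone, and $\cl(X\cup\{i\})=\cl(\cl(X)\cup\{i\})$. Moreover, $\cl(X)$ is the
closure of a subset of~$X$ of size at most~$2d$. This is clear if $|X|<d$.
Otherwise, take any $d$ elements of~$X$. By~(i), fewer than $d$ of the~$L_j$
contain them all. For each of these that does not contain~$X$, add an element of
$X\setminus L_j$. In particular, $\cl$ takes at most $(n+1)^{2d}$ values.

Take variables $x_i$, $y_i$, $z_i$ for $i\in\ZZ_n$, so that a valuation is a
triple $(X,Y,Z)$ of subsets of~$\ZZ_n$. Our function accepts iff
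\[
|Z|\geq2,\qquad\text{or}\qquad Z=\{\delta\}\ \text{ for some $\delta$ with }\
(\cl(X)+\delta)\cap Y\neq\emptyset .
\]
It is monotone, and its minimal accepted valuations have size at most $2d+2$.

\emph{Upper bound.} Read the $z_i$, then the $x_i$, then the~$y_i$. Remember
whether $Z$ is so far empty, a given singleton, or larger. Remember also the
closure of the part of~$X$ read so far, and whether a suitable element of~$Y$
has been found. This takes $O(d\log n)$ bits, so Lemma~\ref{lem:summary},
applied to a path, gives circuit treewidth $O(d\log n)$.

\emph{Lower bound.} Take a monotone circuit of treewidth~$w$, and cut it so that
each region owns at least $n/3$ of the~$x_i$. Number the regions so that
region~$2$ owns at least $n/2$ of the~$y_i$. By averaging over
$\delta\in\ZZ_n$, there is a shift~$\delta$ for which
\[
P=\{i : \text{region $1$ owns $x_i$ and region $2$ owns $y_{i+\delta}$}\}
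\]
has size at least $n/6$. For $i\in P$ and $j\in\ZZ_n$, let
\[
u_i=(\{i\},\{i+\delta\},\{\delta\}),\qquad
v_j=(P\cap L_j,\ (P\setminus L_j)+\delta,\ \{\delta\}).
\]
Then $u_i$ is accepted, and $v_j$ is rejected because
$\cl(P\cap L_j)\subseteq L_j$. The only variable in $u_i\setminus v_j$ is
$y_{i+\delta}$ if $i\in L_j$, and $x_i$ otherwise. So, on $(u_i,v_j)$, the list
of Lemma~\ref{lem:list} names region~$2$ exactly when $i\in L_j$. It therefore
induces a list that computes the submatrix $P\times\ZZ_n$. By~(ii), we have
$w+2>\lfloor pn/20\rfloor$.
\end{proof}

\section{Proofs for Section~\ref{sec:acyclic} (The Cost of Acyclicity)}

\subsection{Proof of Proposition~\ref{prp:traversal}}

We need three lemmas. The first one finds the regions.

\begin{lemma}\label{lem:regions}
Consider a normal decomposition of a circuit, and $N$ disjoint sets $D_v$ of
$M=2Ns^2$ input gates. We can delete $N-1$ edges, and match the regions
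bijectively with the sets, so that the region of~$D_v$ owns at least $s^2$ gates
of~$D_v$.
\end{lemma}

\begin{proof}
Repeat the following step $N-1$ times. In what remains of the tree, choose a
lowest node whose subtree contains the homes of at least $s^2$ gates of some
unmatched set~$D_v$. Detach this subtree and match it with~$D_v$.

The chosen node is not a home, since $s^2>1$. It has at most two children, so
its subtree contains fewer than $2s^2$ homes from each unmatched set. After
$i<N$ steps, each unmatched set thus retains at least $M-2is^2\geq2s^2$ homes.
Hence a suitable node always exists and is never the root. At the end, match the
last set with what remains of the tree.
\end{proof}

\begin{lemma}\label{lem:word}
If a word over the leaves of~$B_h$ contains the leaf order of every orientation
as a subsequence, then it has length at least~$3^h$.
\end{lemma}

\begin{proof}
Call such a word \emph{universal}. We use induction on~$h$, the case $h=0$ being
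trivial. Let $B$ and $B'$ be the two subtrees of the root. Let $\pi$ and $\pi'$
be the shortest prefixes of the word that are universal for~$B$ and for~$B'$
respectively, and assume by symmetry that $|\pi|\leq|\pi'|$. By induction,
$\pi'$ contains at least $3^{h-1}$ letters from each subtree.

By minimality, some order of~$B'$ is not a subsequence of any proper prefix
of~$\pi'$. An orientation can follow this order with any order of~$B$. So the
part of the word after~$\pi'$ is universal for~$B$, and it contains at least
$3^{h-1}$ further letters.
\end{proof}

\begin{lemma}\label{lem:chasing}
For tables $\varphi_1,\dots,\varphi_N:\Sigma\to\Sigma$, let $a_0=0^m$ and
$a_i=\varphi_i(a_{i-1})$. Let $\omega\in\{1,\dots,N\}^\ell$ with
$\ell\leq s/2$. Suppose that each tuple of tables yields $\ell$ bits, where the
$r$-th bit is a function of $\varphi_{\omega_r}$ and of the earlier bits. If
these bits determine the first bit of~$a_N$, then $1,2,\dots,N$ is a subsequence
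of~$\omega$.
\end{lemma}

\begin{proof}
Suppose that it is not. Call $a\in\Sigma$ \emph{wide} for a set~$F$ of tables if
$\{\varphi(a):\varphi\in F\}$ has more than $s/2$ elements. If $b$ arguments are
not wide, then $|F|\leq2^{-b}s^s$. So if $|F|\geq2^{-\ell}s^s$, at most $s/2$
arguments are not wide.

After processing $r$ bits, we maintain sets of tables $F_1,\dots,F_N$ and an
index~$j$ such that:
\begin{enumerate}
\item[(i)] all tuples in $F_1\times\dots\times F_N$ yield the same first $r$
bits;
\item[(ii)] $F_1,\dots,F_{j-1}$ are singletons, and the value $a_{j-1}$ that
they determine is wide for~$F_j$;
\item[(iii)] $|F_i|\geq2^{-r}s^s$ for all $i\geq j$.
\end{enumerate}
Initially $j=1$, and each $F_i$ contains all tables.

Whenever $j<N$, we can \emph{advance} as follows. The tables of~$F_j$ send
$a_{j-1}$ to more than $s/2$ values, so by~(iii) one of these values is wide
for~$F_{j+1}$. Replace $F_j$ by a single table that gives this value, and
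increment~$j$. This preserves (i)--(iii).

To process bit $r+1$, let $i=\omega_{r+1}$. If $i=j$, we first advance. This is
possible: the previous advances took place at successive occurrences of
$1,\dots,j-1$ in~$\omega$, so $i=j=N$ would contradict our supposition. Now
$i\neq j$. By~(i), the new bit depends only on $\varphi_i\in F_i$. Split $F_i$
according to this bit and keep a largest part. As $F_j$ is unchanged,
(i)--(iii) hold for $r+1$.

After the last bit, advance until $j=N$. All remaining tuples yield the same
$\ell$ bits. But by~(ii) they give more than $s/2$ values of~$a_N$, so the first
bit of~$a_N$ is not determined, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:traversal}]
Take a circuit for~$f$ with a normal decomposition of width~$w$. Apply
Lemma~\ref{lem:regions}, and name each region after its leaf~$v$ of~$B_h$. Let
$g_1,\dots,g_\ell$ be the interface, so that $\ell\leq N(w+1)$, and let
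$\omega_r$ be the owner of~$g_r$. It suffices to show that $\ell\geq3^h$.

Suppose that $\ell<3^h$, so that also $\ell\leq s/2$. By Lemma~\ref{lem:word},
there is an orientation whose leaf order is not a subsequence of~$\omega$.
Number the leaves in this order. Choose injections~$\iota_v$ whose images are
owned by region~$v$, and fix all other variables as in
Definition~\ref{def:implements}.

The input gates owned by~$v$ are now determined by the table~$\varphi_v$. Follow
the wires backwards from~$g_r$, stopping at interface gates. These are among
$g_1,\dots,g_{r-1}$, and by Lemma~\ref{lem:interface} all other gates that we
meet are owned by~$\omega_r$. So the value of~$g_r$ is a function of
$\varphi_{\omega_r}$ and of the values of $g_1,\dots,g_{r-1}$. One of the
interface gates is the output, whose value is the first bit of~$a_N$. This
contradicts Lemma~\ref{lem:chasing}.
\end{proof}

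\subsection{Implementing traversal}

\begin{proof}[Proof of Theorem~\ref{thm:automata}]
We obtain $T$ from~$B_h$ by replacing each leaf~$v$ with a path. We pad the path
with dummy leaves, whose annotations are ignored, to keep the tree full binary.
From bottom to top, the path consists of a start node, $M$ blocks, and an end
node. Block~$j$ consists of a \emph{data node} $x_{v,j}$, followed by one
\emph{control node} $c_{v,j,a,b}$ for each $(a,b)\in\Sigma^2$. The label of a
node indicates its kind and, for a control node, the pair $(a,b)$. There are
$O(NMs^2)=2^{O(h)}$ nodes.

A valuation gives an orientation, through the annotations of the internal nodes
of~$B_h$. It also gives tables. To define $\varphi_v(a)$, find the lowest
control node $c_{v,j,a,b}$ such that both it and $x_{v,j}$ are true, and
return~$b$. If there is none, return~$0^m$. Let $f$ map each valuation to the
resulting answer. Then $f$ implements traversal with
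$D_v=\{x_{v,1},\dots,x_{v,M}\}$: we set $c_{v,j,a,b}$ to true iff
$\iota_v(a,b)=x_{v,j}$, and we set the unused variables to false.

The automaton guesses $a\in\Sigma$ at each start node. It then reads the path
deterministically. It remembers~$a$, the annotation of the last data node, and
the value~$b$ found so far, if any. It reaches the end node in state
$(a,\varphi_v(a))$. At an internal node of~$B_h$, it requires states of the form
$(a,b)$ at the first child and $(b,c)$ at the second child, and moves to
$(a,c)$. It has no other transitions, except for one fixed state at the dummy
leaves. This uses $O(s^2)=O(16^h)$ states.

By induction, for each~$a$, any annotated subtree has at most one run that ends
in a state with first component~$a$. At a node~$v$ of~$B_h$ this run exists and
ends in $(a,\varphi_v(a))$. Let $A$ accept in the states $(0^m,c)$ where $c$
starts with~$1$, and let $A'$ accept in those where $c$ starts with~$0$. Both
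automata are unambiguous, and their provenances on~$T$ are $f$ and~$\neg f$. We
conclude by Proposition~\ref{prp:traversal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:horn}]
A \emph{register} $R$ is a set of $2m$ elements $R[i,\beta]$, for
$1\leq i\leq m$ and $\beta\in\{0,1\}$. It \emph{holds} $a\in\Sigma$ if its
elements for which the program derives~$S$ are exactly the $R[i,a_i]$. Give each
node~$v$ of~$B_h$ two registers $\rin_v$ and~$\rout_v$, and create the following
facts.
\begin{itemize}
\item At the root, create $\One(\rin_{\mathrm{root}}[i,0])$ for all~$i$, and
$\Zero(\rout_{\mathrm{root}}[1,1])$.
\item For each internal node~$v$ and each of the two orderings $(v',v'')$ of its
children, take a fresh element~$o$ with the switch $\One(o)$. Add the facts
$\Imp(o,R[i,\beta],R'[i,\beta])$ for all $i$ and~$\beta$, where $(R,R')$ ranges
over $(\rin_v,\rin_{v'})$, $(\rout_{v'},\rin_{v''})$ and
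$(\rout_{v''},\rout_v)$.
\item For each leaf~$v$ and $1\leq j\leq M$, take a fresh element $x_{v,j}$ with
the switch $\One(x_{v,j})$. For each $(a,b)\in\Sigma^2$, take a fresh
\emph{chain} $c_0,\dots,c_m$ with the switch $\One(c_0)$. For $1\leq i\leq m$,
add $\Imp(c_{i-1},\rin_v[i,a_i],c_i)$ and $\Imp(c_m,x_{v,j},\rout_v[i,b_i])$.
\end{itemize}

We decompose the instance along~$B_h$. The bag of an internal node contains its
registers, those of its children, and its two elements~$o$. The bag of a
leaf~$v$ contains its registers. It has one child for each~$j$, which adds
$x_{v,j}$, and this child has one child for each $(a,b)$, which adds the chain.
Every bag has at most $12m+2$ elements, so the width is at most
$12m+1=24h+13$.

We check that the switch function implements traversal, with $D_v$ the set of
switches $\One(x_{v,j})$. Fix an orientation and injections~$\iota_v$. Keep the
switch $\One(o)$ iff its ordering agrees with the orientation. Keep the switch
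of the chain for $(v,j,a,b)$ iff $\iota_v(a,b)=\One(x_{v,j})$. Discard the
switches of~$D_v$ outside the image of~$\iota_v$.

The elements $o$, $c_0$ and $x_{v,j}$ can only be derived through their
switches. So each register other than $\rin_{\mathrm{root}}$ is fed by exactly
one register, and the registers form a single sequence from
$\rin_{\mathrm{root}}$ to $\rout_{\mathrm{root}}$, which visits the leaves in
the order of the orientation. The first register holds~$0^m$, and the facts at
internal nodes copy values.

Suppose that $\rin_v$ holds~$a$ at a leaf~$v$. The last element of the chain for
$(v,j,a',b)$ is then derived iff $a'=a$ and $\iota_v(a,b)=\One(x_{v,j})$. In
that case, $x_{v,j}$ is derived iff $b=\varphi_v(a)$. Hence $\rout_v$ holds
$\varphi_v(a)$. By induction along the sequence, $\rout_{\mathrm{root}}$ holds
$\varphi_{\mathrm{root}}(0^m)$, and $\mathrm{Goal}$ is derived iff the first bit
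of this value is~$1$. We conclude by Proposition~\ref{prp:traversal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cycluit}]
Given an instance~$I$ of treewidth~$k$, create an OR-gate $g_x$ for each
element~$x$, and an output OR-gate. Each input gate $\One(x)$ feeds~$g_x$. For
each fact $\Imp(x,y,z)$, the conjunction of its input gate with $g_x$ and~$g_y$
feeds~$g_z$. For each fact $\Zero(x)$, the conjunction of its input gate
with~$g_x$ feeds the output. The least fixpoint of this cycluit computes
$\Prov(\qh,I)$.

In a decomposition of~$I$, replace each~$x$ by~$g_x$, and add the output to all
bags. For each fact, attach a copy of a bag that covers it, extended with the
input gate and the AND-gate of that fact. This decomposes the graph of the
cycluit with width at most $k+3$. Now apply Theorem~\ref{thm:horn}.
\end{proof}

\section{Proofs for Section~\ref{sec:csp} (Boolean Constraint Queries)}

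\begin{lemma}\label{lem:upper}
Every Boolean constraint language satisfies $w^+(q_\Delta,k)=O(2^k)$. If
$x\oplus y\oplus z$ is a polymorphism of~$\Delta$, then $w(q_\Delta,k)=O(k^2)$.
If $\Delta$ has a near-unanimity polymorphism of arity $r+1$, then
$w^+(q_\Delta,k)=O(k^r)$.
\end{lemma}

\begin{proof}
Take a rooted decomposition of width at most~$k$ of the instance, with at most
two children per node, and attach each fact to its own node whose bag covers it.
Let $\Sol_t(\nu)$ be the set of assignments of the bag of~$t$ that extend to a
solution of the facts of~$\nu$ attached in the subtree of~$t$. This set is
preserved by every polymorphism of~$\Delta$. The query holds iff
$\Sol_{\mathrm{root}}(\nu)$ is empty.

An assignment is in $\Sol_t(\nu)$ iff it satisfies the fact at~$t$, when that
fact is present, and agrees on the common elements with some member of
$\Sol_{t'}(\nu)$ for each child~$t'$. So $\Sol_t(\nu)$ is determined by the
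presence of the fact and by the sets of the children. It can only shrink when
the fact is added or when these sets shrink. We apply Lemma~\ref{lem:summary}
with three encodings of $\Sol_t(\nu)$.

In general, take the characteristic vector of its complement. This has at most
$2^{k+1}$ bits, and satisfies the monotone hypothesis of the lemma.

If $x\oplus y\oplus z$ is a polymorphism, then $\Sol_t(\nu)$ is empty or is an
affine subspace. Fix for each such set a defining system of at most $k+1$
equations. This takes $O(k^2)$ bits.

In the near-unanimity case, the theorem of Baker and Pixley~\cite{BP75} says
that an assignment is in $\Sol_t(\nu)$ iff each of its restrictions to at most
$r$ elements extends to a member of $\Sol_t(\nu)$. Use one bit for each
assignment of at most $r$ elements of the bag, including the empty assignment,
and set it to~$1$ iff the assignment does not extend. This takes $O(k^r)$ bits.
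We have $s_t(\nu)\leq s_t(\nu')$ iff $\Sol_t(\nu)\supseteq\Sol_t(\nu')$, so the
monotone hypothesis holds.
\end{proof}

For the lower bounds, let $\mathcal P$ be the set of polymorphisms of
$\Delta\cup\{\{0\},\{1\}\}$. We use two classical facts.
\begin{enumerate}
\item[(F1)] Every nonempty relation preserved by~$\mathcal P$ is defined by an
existentially quantified conjunction of atoms over~$\Delta$, of equalities
between variables, and of atoms $x=0$ and $x=1$~\cite{Gei68}.
\item[(F2)] If $\mathcal P$ contains no near-unanimity operation, then it
consists only of projections, or it is the clone generated by one of $\wedge$,
$\vee$ and $x\oplus y\oplus z$. This is read off Post's lattice~\cite{Post41}.
The only other clones of idempotent operations without a near-unanimity
operation are $S_{00}$, $S_{02}$, $S_{10}$ and $S_{12}$, and none of them is the
set of polymorphisms of a finite language (see~\cite{BRSV05}).
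\end{enumerate}

\begin{lemma}\label{lem:transfer}
Suppose that $\Delta$ has no constant polymorphism, and that $\mathcal P$
preserves $R\in\{\Sum,\Imp\}$. Let $I$ be an instance of treewidth~$k$ over
$\{\Zero,\One,R\}$, whose switches are unary facts and whose $R$-facts have
three distinct arguments. Then the switch function of~$I$ for unsatisfiability
is, up to renaming variables, the switch function for~$q_\Delta$ of an instance
of treewidth at most $k+O(1)$.
\end{lemma}

\begin{proof}
Take fresh elements $e_0$ and~$e_1$. Let $K$ consist of the facts
$Q(e_{t_1},\dots,e_{t_n})$ for all $Q\in\Delta$ and $(t_1,\dots,t_n)\in Q$. In a
solution of~$K$, the map sending $\beta$ to the value of~$e_\beta$ is a unary
polymorphism. It is thus the identity or the negation. If negation is a
polymorphism, then negating a solution of any instance gives another solution.
So an instance containing~$K$ is satisfiable iff it has a solution with $e_0=0$
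and $e_1=1$. From now on we only consider such assignments.

Take a definition of $R(x,y,z)$ from~(F1). Replace the constants by $e_0$
and~$e_1$, and eliminate the equalities by merging. No two of $x,y,z,e_0,e_1$
are merged, since $R$ is nonempty, has no constant coordinate, and has no two
coordinates that always agree. We obtain a set of $\Delta$-facts that
expresses~$R$. Replace each $R$-fact of~$I$ by a copy of this set, with fresh
auxiliary elements.

As the constant~$1$ is not a polymorphism, some $Q\in\Delta$ omits the all-one
tuple. Pick $t\in Q$. Replace each fact $\Zero(x)$ by the single $Q$-fact that
has $x$ at the positions where $t$ is~$0$, and $e_1$ elsewhere. This fact holds
iff $x=0$. Replace each fact $\One(x)$ symmetrically. The resulting facts are
pairwise distinct, as they express different conditions. They are also distinct
from the facts of~$K$ and of the copies above, since none of those forces the
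value of an element of~$I$.

Let $J$ consist of $K$ and of all the replacements. Its switches are the facts
that replace the switches of~$I$, so the two switch functions coincide. To
decompose~$J$, add $e_0$ and~$e_1$ to all bags of a decomposition of~$I$, and
attach one bag of constant size for each $R$-fact.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trichotomy}]
If $\Delta$ has a constant polymorphism, every instance is satisfiable and the
provenance is constant. All other upper bounds follow from
Lemma~\ref{lem:upper}.

In cases (b) and~(c), $\Delta$ has no constant polymorphism, and (F2) applies.
The instances built for Theorems~\ref{thm:xor} and~\ref{thm:horn} satisfy the
hypotheses on~$I$ in Lemma~\ref{lem:transfer}.

In case~(b), $\mathcal P$ contains $x\oplus y\oplus z$, so by~(F2) it is
generated by this operation. It thus preserves~$\Sum$.
Lemma~\ref{lem:transfer}, applied to the instances of Theorem~\ref{thm:xor},
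gives $w^+(q_\Delta,k)=2^{\Omega(k)}$.

In case~(c), $\mathcal P$ is contained in the clone generated by~$\wedge$ or in
the clone generated by~$\vee$. Exchanging $0$ and~$1$ in all relations does not
change~$q_\Delta$, so we may assume the former. Then $\mathcal P$
preserves~$\Imp$. Lemma~\ref{lem:transfer}, applied to the instances of
Theorem~\ref{thm:horn}, gives
$w^+(q_\Delta,k)\geq w(q_\Delta,k)=2^{\Omega(k)}$.
\end{proof}

\end{document}
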